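\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathrm{E}}

\begin{document}

\noindent{\Large\bfseries Which Mixed Portmanteau Test Detects Noninvertibility?
A Sharp Threshold for Residual Cross-Correlations}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{\centering\small Highlights}
\begin{itemize}
\item Correlations between residuals and their \emph{past} squares detect every
noninvertible linear process with skewed shocks whose degree of invertibility
exceeds $1/4$.
\item The constant $1/4$ is sharp: for $z_t=\xi_t+2\xi_{t-1}$ all of these
correlations are zero, whatever the law of the shocks.
\item A sharp lower bound for their sum of squares is proved for filters of
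infinite order and in every dimension.
\item No lower bound of this kind holds for the correlations between residuals
and their \emph{future} squares, or for the autocorrelations of the squares.
\end{itemize}

\begin{abstract}
Mahdi's mixed portmanteau test comes in two versions. One correlates the
residuals with their past squares, and the other with their future squares. We
ask which version detects that an invertible model has been fitted to a
noninvertible series. Let $a^2$ be the fraction of the variance of a shock that
is explained linearly by the current and past observations, and let $\kappa_3$
be the skewness of the shock. For every causal linear process with $a\ge1/2$,
the standardized Wold innovations satisfy
\[
\sum_{k\ge1}\{\E(\varepsilon_t\varepsilon_{t-k}^2)\}^2\ \ge\
\kappa_3^2(1-a^2)\left\{\frac{a(2a-1)}{1-a+a^2}\right\}^2 .
\]
The MA(1) process attains equality, and all cases of equality are determined.
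At $a=1/2$ its cross-correlations with past squares vanish at every lag. The
inequality extends to vector processes with the same sharp constant. If the
skewness and the excess kurtosis are nonzero, the correlations in the first
version of the test are bounded away from zero for each fixed $a\in(0,1)$. Those
in the second version can be arbitrarily small for every $a$. For ARMA models we
also give explicit numbers of lags that make the tests consistent.
\end{abstract}

\noindent{\it Keywords:} All-pass filter; Cross-correlation; Hadamard product;
Least favourable alternative; Mixed portmanteau tests; Nonfundamental shocks.

\section{Introduction}

The fit of an autoregressive moving average (ARMA) model is usually checked
through the autocorrelations of the residuals (Ljung and Box, 1978) and of their
squares (McLeod and Li, 1983). Wong and Ling (2005) merged the two checks into one
statistic. Cross-correlations between residuals and squared residuals were
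studied by Lawrance and Lewis (1987) and by Psaradakis and V\'avra (2019). Mahdi
(2020) added them to the mixed statistic as a third block. Since a
cross-correlation function is not even, he obtained two tests: $C_{12}$ pairs
each residual with past squares, and $C_{21}$ pairs it with future squares. He
reports the larger of the two powers, which leaves the choice between them open.

The choice is of particular interest when the series is linear but not
invertible. The fitted invertible model then produces residuals that are
uncorrelated but dependent, so the Ljung--Box block carries no information. The
squares of such all-pass series are correlated (Breidt et al., 2001; Lanne et
al., 2013), but this is also true under conditional heteroscedasticity. Of the
blocks that involve squares, only the one with past squares vanishes for every
martingale difference sequence.

Rosenblatt (2000) and, for vector ARMA models, Chen et al.\ (2017) proved under
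regularity conditions that the Wold innovations of non-Gaussian models with
misplaced roots are not martingale differences. Chen et al.\ (2017) and Hamidi
Sahneh (2016) built tests of fundamentalness on this fact. The fact concerns all
functions of the past, and it does not say whether lagged squares suffice or how
large the correlations must be. In the generalized covariance approach
(Gouri\'eroux and Jasiak, 2023; Jasiak and Manafi Neyazi, 2023), identification
by the chosen correlations is an assumption. We know of no earlier lower bound
for these correlations in terms of the degree of invertibility.

In this article we prove such a bound with the best constant. It shows that past
squares detect noninvertibility whenever the degree of invertibility exceeds
$1/4$, and that they can fail completely at $1/4$. No rational form is assumed
for the filter, and the dimension is arbitrary. We also show that, within the
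mixed statistics, such a guarantee can only come from the block with past
squares.

The main tool is an inequality for sums of cubes of all-pass coefficients. In one
dimension it is a consequence of the theorem of Ruscheweyh and Stankiewicz (1985)
on subordination under Hadamard products, which builds on Ruscheweyh and
Sheil-Small (1973). We prove a matrix version, and settle the scalar equality
case, using the model operator of Sz.-Nagy and Foia\c{s} (1970).

Section~\ref{sec:model} sets out the model. Section~\ref{sec:results} states the
results, and Section~\ref{sec:num} evaluates the correlations for moving averages
of order one. Section~\ref{sec:concl} lists what remains open. All proofs are
collected in Section~\ref{sec:app}.

\section{The general linear model and its assumptions}\label{sec:model}

Consider the $d$-dimensional process
\begin{equation}\label{model}
z_t=\sum_{h\ge0}\Psi_h\xi_{t-h},\qquad \sum_{h\ge 0}\|\Psi_h\|^2<\infty,\qquad
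\det\Psi_0\ne0 .
\end{equation}
The shocks $\xi_t$ are i.i.d.\ with mean zero, covariance $I_d$ and finite fourth
moments. Their components need not be independent. Write
$K_{ijl}=\E(\xi_{i,t}\xi_{j,t}\xi_{l,t})$.

Let $\Sigma\succeq\Psi_0\Psi_0^\top$ be the covariance of the error of the best
linear one-step predictor of $z_t$, and let $\varepsilon_t$ be this error
multiplied by $\Sigma^{-1/2}$. These are the population standardized residuals of
the invertible model that reproduces the autocovariances of $z_t$. We have
\[
\varepsilon_t=\sum_{h\ge0}A_h\xi_{t-h},\qquad A_0=\Sigma^{-1/2}\Psi_0 .
\]
Since $\varepsilon_t$ is white noise, $A(\zeta)=\sum_hA_h\zeta^h$ is unitary
almost everywhere on $|\zeta|=1$. Hence
\begin{equation}\label{future}
\xi_t=\sum_{k\ge0}A_k^\top\varepsilon_{t+k}.
\end{equation}

The linear projection of $\xi_t$ on $z_t,z_{t-1},\dots$ is therefore
$A_0^\top\varepsilon_t$, with error covariance $M=I_d-A_0^\top A_0$. The
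coefficient of determination $R_i^2=1-M_{ii}$ is the usual \emph{degree of
invertibility} of the $i$th shock (Forni et al., 2019; Plagborg-M{\o}ller and
Wolf, 2022). Let
\[
a=\text{the smallest singular value of }A_0 .
\]
Then $a^2$ is the smallest degree of invertibility of a linear combination of the
shocks. Equivalently, $a^{-2}$ is the largest factor by which a linear forecast
error variance exceeds that of a forecaster who observes the past shocks. We call
the model invertible if $a=1$. For a univariate ARMA model, $a$ is the product of
the moduli of the moving average roots inside the unit circle.

Define the cross-covariances with past squares, and the amount of skewness
carried by the unrecoverable part of the shocks, by
\[
\Gamma_{ijl}(k)=\E(\varepsilon_{i,t}\,\varepsilon_{j,t-k}\,\varepsilon_{l,t-k}),
\qquad
\Delta=\sum_{i,i',j,l}M_{ii'}K_{ijl}K_{i'jl}.
\]
If the components of $\xi_t$ are independent, then
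$\Delta=\sum_iK_{iii}^2(1-R_i^2)$. We write $\|\Gamma(k)\|^2$ for the sum of the
squared entries.

When $d=1$ we write $a_j$ for $A_j$, put $a_j=0$ for $j<0$, and choose the sign of
$\xi_t$ so that $a_0=a$. Then $\sum_ja_ja_{j+k}$ equals $1$ for $k=0$ and $0$
otherwise. Let $\kappa_3$ and $\kappa_4$ be the third and fourth cumulants of
$\xi_t$. \emph{In all univariate statements we assume $\kappa_3\neq0$}, except in
Remark~\ref{rem:cubes}; this implies $\kappa_4>-2$. Put
\[
c_k=\sum_ja_j^2a_{j+k},\qquad p_k=\sum_ja_j^2a_{j+k}^2,\qquad
v=\mathrm{Var}(\varepsilon_t^2)=2+\kappa_4\sum_ja_j^4 .
\]
Thus $\min(2,2+\kappa_4)\le v\le\bar v:=2+\max(\kappa_4,0)$. For $k\ge1$, the
correlations $\rho_{rs}(k)=\mathrm{Corr}(\varepsilon_t^r,\varepsilon_{t-k}^s)$
are
\begin{equation}\label{rho}
\rho_{11}(k)=0,\quad \rho_{12}(k)=\frac{\kappa_3c_k}{\sqrt v},\quad
\rho_{21}(k)=\frac{\kappa_3c_{-k}}{\sqrt v},\quad
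\rho_{22}(k)=\frac{\kappa_4p_k}{v}.
\end{equation}

\section{The main results}\label{sec:results}

Throughout, let
\begin{equation}\label{g}
g(a)=\frac{a(2a-1)}{1-a+a^2}=a^2-\frac{a(1-a^2)^2}{1+a^3}.
\end{equation}

\begin{theorem}\label{thm:main}
For every dimension $d$ and every process \eqref{model} with $a\ge1/2$,
\begin{equation}\label{main}
\sum_{k\ge1}\|\Gamma(k)\|^2\ \ge\ g(a)^2\,\Delta .
\end{equation}
For every $d$, every shock law, every $a\in[1/2,1)$ and every integer $\tau\ge1$,
equality holds for $z_t=a\xi_t+\xi_{t-\tau}$. If $d=1$ and $a\in[1/2,1)$, equality
holds if and only if $A(\zeta)=(a+\zeta^\tau)/(1+a\zeta^\tau)$ for some
$\tau\ge1$.
\end{theorem}

In particular, suppose that the shocks have independent components and that
$a^2>1/4$. If the innovations are uncorrelated with their past squares and
cross-products, then every skewed shock is recovered exactly from the current and
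past observations. The next theorem shows that $1/4$ cannot be lowered.

\begin{theorem}\label{thm:blind}
\begin{enumerate}
\item[(i)] Let $d=1$ and $a<1$. If $\rho_{12}(k)=0$ for all $k\ge1$, then
$a\le1/2$, and $a=1/2$ forces $A(\zeta)=(1+2\zeta^\tau)/(2+\zeta^\tau)$ for some
$\tau\ge1$.
\item[(ii)] For every shock law, $\rho_{12}(k)=0$ for all $k\ge1$ in the models
\[
z_t=\xi_t+2\xi_{t-\tau}\quad(a=1/2),\qquad
z_t=2\xi_t+5\xi_{t-1}+8\xi_{t-2}\quad(a=1/4).
\]
\item[(iii)] For every $d\ge2$ and every $a\in(0,1/2]$, there is a process with
$\Delta>0$ and $\Gamma(k)=0$ for all $k\ge1$.
\end{enumerate}
\end{theorem}

We now compare the two mixed tests. For $d=1$, put
\[
\mathcal Q_{rs}=\sum_{k\ge1}\rho_{rs}(k)^2,\qquad
\mathcal C_{12}=\mathcal Q_{22}+\mathcal Q_{12},\qquad
\mathcal C_{21}=\mathcal Q_{22}+\mathcal Q_{21}.
\]
Thus $\mathcal C_{12}$ and $\mathcal C_{21}$ are the total squared correlation
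available to each test, however many lags are used.

\begin{theorem}\label{thm:compare}
Fix the shock law and a number $a\in(0,1)$. Over all univariate processes
\eqref{model} with this value of $a$, the following hold.
\begin{enumerate}
\item[(i)] $\inf\mathcal C_{21}=0$, even among moving averages of finite order.
\item[(ii)] If $\kappa_4\ne0$, then
\[
\inf\mathcal C_{12}\ \ge\
\frac{a^8(1-a^2)}{a^4\bar v/\kappa_3^2+\bar v^2/\kappa_4^2}\ >\ 0 .
\]
\item[(iii)] If $\kappa_4\ge0$ and $a\ge1/2$, then $z_t=a\xi_t+\xi_{t-1}$ is least
favourable for the block with past squares:
\[
\min\mathcal Q_{12}=
\frac{\kappa_3^2(1-a^2)g(a)^2}{2+\kappa_4\{a^4+(1-a^2)^3/(1+a^2)\}} .
\]
\end{enumerate}
\end{theorem}

Finally, we turn to estimated residuals. Let $z_t$ be a univariate causal
ARMA$(p,q)$ process whose moving average polynomial has no root on the unit circle
and $\nu\ge1$ roots inside it, counted with multiplicity. Fit the causal invertible
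ARMA$(p,q)$ model to $z_1,\dots,z_n$. Assume that the estimator $\widehat\theta$
converges in probability to the parameter $\theta^*$ of the invertible
representation. Compute the residuals from zero initial values, let
$\widehat r_{rs}(k)$ be their sample correlations, and put
\[
Q_{rs}=n(n+2)\sum_{k=1}^m\frac{\widehat r_{rs}(k)^2}{n-k}.
\]

\begin{theorem}\label{thm:tests}
For fixed $m$, $Q_{rs}/n\to\sum_{k=1}^m\rho_{rs}(k)^2$ in probability. Moreover:
\begin{enumerate}
\item[(i)] If $a>1/2$ and $m\ge\nu$, the limit of $Q_{12}/n$ is positive, and it
is at least
\[
\frac{\kappa_3^2}{\bar v}\left\{(1-a^2)g(a)^2-\frac{\nu}{m+1}\right\}.
\]
For each $m<\nu$ and each $a$, there is a model for which the limit is zero.
\item[(ii)] If $m\ge\nu(\nu+1)/2$, the limit of $Q_{21}/n$ is positive, whatever
the value of $a$.
\item[(iii)] In the models of Theorem~\ref{thm:blind}(ii), if $\E\xi_t^6<\infty$
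and $\widehat\theta-\theta^*=O_p(n^{-1/2})$, then $Q_{12}=O_p(1)$ for every $m$.
\end{enumerate}
\end{theorem}

A positive limit means that the test is consistent for any fixed critical value.
So $Q_{21}$ never misses a given ARMA model when enough lags are used, but its
signal can be arbitrarily weak. The statistic $Q_{12}$ misses some models
entirely, but it has a guaranteed signal above the threshold.

\begin{remark}
The statistic $C_{rs}$ of Mahdi (2020) is a quadratic form in the inverse of a
matrix $\widehat\Omega_{rs}\preceq I_{3m}$. Whenever this matrix is positive
definite, $C_{rs}\ge Q_{11}+Q_{22}+Q_{rs}$, so our lower bounds and consistency
statements apply to $C_{rs}$. The negative statements concern the correlations
themselves. For example, if $\kappa_4=0$, all three blocks of $C_{12}$ have
population value zero in the models of Theorem~\ref{thm:blind}(ii), although the
innovations are dependent.
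\end{remark}

\begin{remark}\label{rem:cubes}
For symmetric shocks one may use past cubes, and the threshold becomes $1/3$. If
$d=1$ and $a^2\ge1/3$, then
\[
\sum_{k\ge1}\{\E(\varepsilon_t\varepsilon_{t-k}^3)\}^2\ \ge\
\kappa_4^2(1-a^2)\left\{\frac{a(3a^2-1)}{1+a^2}\right\}^2,
\]
with equality for $z_t=a\xi_t+\xi_{t-1}$. In particular, all these covariances
vanish for $z_t=\xi_t+\sqrt3\,\xi_{t-1}$.
\end{remark}

\begin{remark}
The Wold innovations of a univariate noncausal autoregression have the form
$\varepsilon_t=\sum_{j\ge0}a_j\xi_{t+j}$, up to sign, where $a_0$ is the product
of the moduli of the autoregressive roots inside the unit circle. Reversing time
shows that the bounds above hold for these models with $\rho_{12}$ and $\rho_{21}$
interchanged.
\end{remark}

\section{Numerical illustration}\label{sec:num}

For $z_t=\xi_t+\theta\xi_{t-1}$ with $\theta>1$, we have $a=1/\theta$ and
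$a_j=(1-a^2)(-a)^{j-1}$ for $j\ge1$. Summing geometric series gives
$\sum_{k\ge1}c_k^2=(1-a^2)g(a)^2$ and
\[
\sum_{k\ge1}c_{-k}^2=\frac{a^2(1-a^2)^3}{(1+a^2)(1-a+a^2)^2},\qquad
\sum_{k\ge1}p_k^2=\frac{4a^4(1-a^2)^3}{(1+a^2)^3}.
\]
Table~\ref{tab} evaluates these formulas; no simulation is involved. Past squares
give by far the largest sum when the root is near the unit circle, and they give
nothing at $\theta=2$. For $\theta\le2$, the entries for past squares are the
smallest possible among all processes \eqref{model} with $d=1$ and the same $a$.

\begin{table}[ht]
\centering\small
\caption{Sums over $k\ge1$ for $z_t=\xi_t+\theta\xi_{t-1}$.}\label{tab}
\begin{tabular}{lccccc}
\toprule
$\theta$ & 1.1 & 1.25 & 1.5 & 2 & 3\\
\midrule
Degree of invertibility, $a^2$ & 0.826 & 0.640 & 0.444 & 0.250 & 0.111\\
Past squares, $\sum c_k^2$ & 0.114 & 0.118 & 0.045 & 0 & 0.018\\
Future squares, $\sum c_{-k}^2$ & 0.003 & 0.026 & 0.087 & 0.150 & 0.116\\
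Squares with squares, $\sum p_k^2$ & 0.002 & 0.017 & 0.045 & 0.054 & 0.025\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:concl}

The two mixed tests are not interchangeable. In the worst case over noninvertible
alternatives, the version with past squares retains a signal and the version with
future squares does not. Against noncausal autoregressions the roles are reversed.
A test that uses past squares alone, as one might to exclude the effects of
conditional heteroscedasticity, detects all noninvertible skewed shocks when
$a^2>1/4$. No smaller threshold has this property.

Our uniform statements concern population correlations and the probability limits
of $Q_{rs}/n$, not power at a given sample size. We have not classified all
univariate filters with $a<1/2$ that past squares miss. We also do not know
whether future squares can miss a filter that is not rational.

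\section{Appendix}\label{sec:app}

\subsection{Two lemmas on all-pass filters}

Orthogonal transformations of $\xi_t$ and of $\varepsilon_t$ do not change $a$,
$\Delta$ or $\|\Gamma(k)\|$. By the singular value decomposition, we may therefore
assume that $A_0=\mathrm{diag}(\alpha_1,\dots,\alpha_d)$ with $a\le\alpha_i\le1$.
Put $b_i=(1-\alpha_i^2)^{1/2}$. For a multi-index $I=(i_1,\dots,i_r)$, put
\[
\pi_I=\alpha_{i_1}\cdots\alpha_{i_r},\qquad \sigma_I=b_{i_1}\cdots b_{i_r}.
\]

\begin{lemma}\label{lem:key}
Let $r\ge2$, let $X=(X_I)$ be a real array, and put $x_I=\sigma_IX_I$. There is an
array $y$, with $y_I=0$ whenever $\sigma_I=0$, such that
\[
\sum_{h\ge1}(A_h^{\otimes r}X)_I=\sigma_Iy_I
\qquad\text{and}\qquad
\sum_Iy_I^2\le\sum_I\{x_I+(-1)^r\pi_Iy_I\}^2 .
\]
\end{lemma}

\begin{proof}
The series converges absolutely because $\sum_h\|A_h\|^2<\infty$. Work in the real
Hilbert space spanned by the components of all $\xi_t$, with the lag operator $L$.
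Let $\mathcal P^\xi\supset\mathcal P^\varepsilon$ be the closed spans of the
components of $\xi_t$ and of $\varepsilon_t$, respectively, for $t\le0$. Let
$\mathcal K=\mathcal P^\xi\ominus\mathcal P^\varepsilon$, and let
$T=P_{\mathcal K}L|_{\mathcal K}$. This is a contraction. Both past spaces are
invariant under $L$, so $T^h=P_{\mathcal K}L^h$ on $\mathcal K$.

Define
\[
f_i=\xi_{i,0}-\alpha_i\varepsilon_{i,0}=P_{\mathcal K}\xi_{i,0},\qquad
e_i=\varepsilon_{i,1}-\alpha_i\xi_{i,1}.
\]
The variable $e_i$ lies in $\mathcal K$, because it involves only shocks up to
time $0$ and both of its terms are orthogonal to $\mathcal P^\varepsilon$. We have
$\langle e_i,e_l\rangle=\langle f_i,f_l\rangle=b_i^2\delta_{il}$, and
\begin{equation}\label{T}
\langle T^{h-1}f_l,e_i\rangle=(A_h)_{il}\ \ (h\ge1),\qquad
Te_i=-\alpha_if_i,\qquad T^*f_i=-\alpha_ie_i .
\end{equation}
The first identity follows by expanding $\langle L^{h-1}f_l,e_i\rangle$. The second
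follows by projecting $Le_i=\varepsilon_{i,0}-\alpha_i\xi_{i,0}$ on $\mathcal K$.
For the third, if $u\in\mathcal K$, then
$\langle Lu,f_i\rangle=\langle u,\xi_{i,1}-\alpha_i\varepsilon_{i,1}\rangle
=-\alpha_i\langle u,e_i\rangle$.

If $b_i=0$, then \eqref{T} shows that row $i$ and column $i$ of $A_h$ vanish for
$h\ge1$. We may thus restrict attention to indices with $\sigma_I>0$. Let
$\hat e_I=e_{i_1}\otimes\cdots\otimes e_{i_r}/\sigma_I$, and define $\hat f_I$ in
the same way. These are two orthonormal systems in $\mathcal K^{\otimes r}$. With
$\mathbf T=T^{\otimes r}$ and $0<\eta<1$, put
\[
F=\sum_Ix_I\hat f_I,\qquad G=\sum_{h\ge0}\eta^h\mathbf T^hF=F+\eta\mathbf TG,
\qquad y_I(\eta)=\langle G,\hat e_I\rangle .
\]
By \eqref{T}, $\sigma_Iy_I(\eta)=\sum_{h\ge1}\eta^{h-1}(A_h^{\otimes r}X)_I$, so
$y_I(\eta)\to y_I$ as $\eta\to1$. Also by \eqref{T},
\[
\langle G,\hat f_I\rangle=x_I+(-1)^r\eta\,\pi_Iy_I(\eta).
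\]

Let $G'$ be the component of $G$ orthogonal to all $\hat e_I$, and $G''$ the
component orthogonal to all $\hat f_I$. Since $F$ and every $\mathbf T\hat e_I$
lie in the span of the $\hat f_I$, the vector $G''$ is an orthogonal projection of
$\eta\mathbf TG'$. Computing $\|G\|^2$ in two ways gives
\begin{equation}\label{defect}
\begin{split}
\sum_I\{x_I+(-1)^r\eta\,\pi_Iy_I(\eta)\}^2-\sum_Iy_I(\eta)^2
&=\|G'\|^2-\|G''\|^2\\
&\ge\|G'\|^2-\|\mathbf TG'\|^2\ge0 .
\end{split}
\end{equation}
Letting $\eta\to1$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:scalar}
Let $d=1$ and $0<a<1$. Then
\[
\sum_{j\ge1}a_j^3\le\frac{(1-a^2)^3}{1+a^3},\qquad
\sum_{j\ge1}a_j^4\le\frac{(1-a^2)^3}{1+a^2}.
\]
Equality in the first bound implies $A(\zeta)=(a+\zeta^\tau)/(1+a\zeta^\tau)$ for
some $\tau\ge1$.
\end{lemma}

\begin{proof}
Put $b^2=1-a^2$ and $u_j=a_j/b^2$ for $j\ge1$. Apply Lemma~\ref{lem:key} with
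$x=1$. It says that $y=\sum_{j\ge1}u_j^r$ satisfies $|y|\le|1+(-a)^ry|$. Hence
$y\le1/\{1-(-a)^r\}$, which gives both bounds.

Now let $r=3$ and suppose that $y=1/(1+a^3)$, so that $1-a^3y=y$. The left side of
\eqref{defect} then tends to zero. Write $\hat e=e_1/b$. By \eqref{T},
$T^*T\hat e=a^2\hat e$, so $T^*T\preceq I-b^2\hat e\hat e^*$. Therefore
\[
\|G'\|^2-\|\mathbf TG'\|^2\ge b^2\|(\hat e^*\otimes I\otimes I)G'\|^2 ,
\]
and the right side tends to zero as $\eta\to1$. Put
$w_k=\langle T^k\hat e,\hat e\rangle$, so that $w_0=1$ and $w_k=-au_k$ for
$k\ge1$. Pairing $G'$ with $\hat e\otimes T^{*k}\hat e\otimes T^{*l}\hat e$ and
letting $\eta\to1$, we obtain
\begin{equation}\label{triple}
\sum_{h\ge1}u_hu_{h+k}u_{h+l}=y\,w_kw_l\qquad(k,l\ge0).
\end{equation}

Let $\tau$ be the first index with $u_\tau\ne0$. Orthonormality of the shifts of
$(a_j)$ gives
\[
\sum_{l\ge0}a_{\tau+l}u_{h+l}=w_{h-\tau}\quad(h\ge\tau),\qquad
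\sum_{l\ge0}a_{\tau+l}w_l=u_\tau .
\]
Multiply \eqref{triple} by $a_{\tau+l}$ and sum over $l$. The double series
converges absolutely by the Cauchy--Schwarz inequality. Using \eqref{triple} once
more,
\begin{align*}
y\,u_\tau w_k&=\sum_{h\ge\tau}u_hu_{h+k}w_{h-\tau}
=u_\tau u_{\tau+k}-a\sum_{i\ge1}u_iu_{i+\tau}u_{i+\tau+k}\\
&=(1-a^3y)\,u_\tau u_{\tau+k}=y\,u_\tau u_{\tau+k}.
\end{align*}
Thus $u_{\tau+k}=w_k$ for all $k\ge0$. The series $U(\zeta)=\sum_{j\ge1}u_j\zeta^j$
therefore satisfies $U=\zeta^\tau(1-aU)$, and $A=a+b^2U$ has the stated form.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We may assume $a<1$, since otherwise $\Delta=0$. Write $g=g(a)$ and $I=(i,j,l)$.
In the present coordinates, $\Delta=\sum_Ib_i^2K_I^2$. Apply Lemma~\ref{lem:key}
with $r=3$ and $X=K$. The resulting arrays $x$ and $y$ are symmetric, and
\begin{equation}\label{constraint}
\sum_I\{(1-\pi_I^2)y_I^2+2\pi_Ix_Iy_I-x_I^2\}\le0 .
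\end{equation}

\paragraph{Step 1: reduction to a linear functional.}
By \eqref{future}, the variables $f_i/b_i$ with $b_i>0$ form an orthonormal system
in the closed span of the components of $\varepsilon_k$, $k\ge1$. Apply Bessel's
inequality to each product $\varepsilon_{j,0}\varepsilon_{l,0}$, and then the
Cauchy--Schwarz inequality. This gives
\begin{equation}\label{bessel}
S:=\sum_IK_I\,\E(f_i\,\varepsilon_{j,0}\varepsilon_{l,0})\le
\Big\{\Delta\sum_{k\ge1}\|\Gamma(k)\|^2\Big\}^{1/2}.
\end{equation}
It suffices to prove $S\ge g\Delta$. Independence of the shocks over time gives
\[
\E(\xi_{i,0}\varepsilon_{j,0}\varepsilon_{l,0})=\alpha_j\alpha_lK_I,\qquad
\E(\varepsilon_{i,0}\varepsilon_{j,0}\varepsilon_{l,0})=\pi_IK_I+\sigma_Iy_I .
\]
Hence $S=\sum_I(b_i^2\alpha_j\alpha_lK_I^2-\alpha_ix_Iy_I)$. Averaging over the
cyclic permutations of $(i,j,l)$,
\begin{equation}\label{sym}
S-g\Delta=\sum_I(D_IK_I^2-\bar\alpha_Ix_Iy_I),\qquad
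D_I=\frac13\sum_{\rm cyc}b_i^2(\alpha_j\alpha_l-g),
\end{equation}
where $\bar\alpha_I=(\alpha_i+\alpha_j+\alpha_l)/3$. By \eqref{g},
$g\le a^2\le\alpha_j\alpha_l$. The terms with $\sigma_I=0$ are therefore
nonnegative.

\paragraph{Step 2: use of the constraint.}
Fix $I$ with $\sigma_I>0$ and drop the subscript. Maximizing a concave quadratic
in $y$ gives
\[
\bar\alpha xy-\frac a2\{(1-\pi^2)y^2+2\pi xy-x^2\}
\le\left\{\frac a2+\frac{(\bar\alpha-a\pi)^2}{2a(1-\pi^2)}\right\}x^2=\beta x^2,
\]
where
\[
\beta=\frac{\bar\alpha}{1+\pi}+\frac{(\bar\alpha-a)^2}{2a(1-\pi^2)}.
\]
Summing over $I$ and using \eqref{constraint}, we get
$\sum_I\bar\alpha_Ix_Iy_I\le\sum_I\beta_I\sigma_I^2K_I^2$. By \eqref{sym}, it
remains to prove $D/\sigma^2\ge\beta$.

\paragraph{Step 3: an inequality in three variables.}
Put $\delta=\bar\alpha-a\in[0,1-a]$, and let $N$ be the largest of $b_i^2b_j^2$,
$b_j^2b_l^2$ and $b_l^2b_i^2$. Each $b^2$ is at most $1-a^2$ and at most
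$1-\pi^2$, so
\[
N\le(1-a^2)^2,\qquad N\le(1-a^2)(1-\pi^2).
\]
The inequality $(\alpha_j-a)(\alpha_l-a)\ge0$ shows that the cyclic average of
$\alpha_j\alpha_l$ is at least $a^2+2a\delta$. With \eqref{g}, this yields
\[
\frac{D}{\sigma^2}=\frac13\sum_{\rm cyc}\frac{\alpha_j\alpha_l-g}{b_j^2b_l^2}
\ge\frac{a^2-g+2a\delta}{N}\ge\frac{a}{1+a^3}+\frac{2a\delta}{N}.
\]
On the other hand, $\pi\ge a^3$ and $a\ge1/2$, so
\[
N\left(\beta-\frac a{1+a^3}\right)\le
\delta\left\{\frac{(1-a^2)^2}{1+a^3}+\frac{(1-a)(1-a^2)}{2a}\right\}
\le\delta\left(\frac12+\frac38\right)\le2a\delta .
\]
Thus $D/\sigma^2\ge\beta$, and \eqref{main} follows.

\paragraph{Step 4: equality.}
Let $z_t=a\xi_t+\xi_{t-\tau}$ with any $a\in(0,1)$. Then
$A(\zeta)=(a+\zeta^\tau)(1+a\zeta^\tau)^{-1}I_d$. The nonzero scalar coefficients
are $a_0=a$ and $a_{\tau h}=(1-a^2)(-a)^{h-1}$ for $h\ge1$. We have
$\Gamma(k)=c_kK$, where
\begin{equation}\label{ma}
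c_k=a_k\sum_{h\ge0}a_{\tau h}^2(-a)^h=g(a)\,a_k\qquad(k\ge1).
\end{equation}
Since $\sum_{k\ge1}a_k^2=1-a^2$ and $\Delta=(1-a^2)\|K\|^2$, equality holds in
\eqref{main}. When $d=1$, the quantities in \eqref{main} depend on the filter only
through $A$, which proves the ``if'' assertion.

Conversely, let $d=1$. For $j\ge0$ we have
$\sum_{k\ge1}a_ka_{j+k}=\delta_{j0}-aa_j$, so
\begin{equation}\label{pair}
\Big\{(1-a^2)\sum_{k\ge1}c_k^2\Big\}^{1/2}\ge\sum_{k\ge1}a_kc_k
=a^2(1-a^2)-a\sum_{j\ge1}a_j^3 .
\end{equation}
By Lemma~\ref{lem:scalar}, the right side is at least $(1-a^2)g(a)$. If equality
holds in \eqref{main} and $a\ge1/2$, the left side equals $(1-a^2)g(a)$. The first
bound of Lemma~\ref{lem:scalar} is then an equality, and $A$ has the stated form.
\qed

\subsection{Proofs of Theorem~\ref{thm:blind} and Remark~\ref{rem:cubes}}

Part (i) follows from Theorem~\ref{thm:main}, because $g(a)>0$ for $a>1/2$ and
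$g(1/2)=0$. The first model in (ii) is covered by \eqref{ma}.

For the second model, $A(\zeta)=(2+5\zeta+8\zeta^2)/(8+5\zeta+2\zeta^2)$. The zeros
$\lambda,\bar\lambda$ of the numerator are nonreal and have modulus $1/2$. For
$j\ge1$, $a_j$ is a linear combination of $\lambda^j$ and $\bar\lambda^j$. Hence
$P(\zeta)=\sum_ja_j^2\zeta^j$ is a polynomial of degree at most three divided by
$(1-|\lambda|^2\zeta)(1-\lambda^2\zeta)(1-\bar\lambda^2\zeta)$. The values
$a_0=1/4$, $a_1=15/32$, $a_2=165/256$ and $a_3=-1065/2048$ determine the
numerator, and we find
\[
P(\zeta)=\frac{(2+5\zeta+8\zeta^2)(8+7\zeta)}{(4-\zeta)(64+7\zeta+4\zeta^2)}.
\]
For $k\ge1$, $c_k$ is a linear combination of $\lambda^kP(\lambda)$ and
$\bar\lambda^kP(\bar\lambda)$, both of which are zero.

For (iii), take shocks with independent components, the first skewed and the
others symmetric. Let $z_{1,t}=\xi_{1,t}+2\xi_{1,t-1}$, and let
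$z_{i,t}=a\xi_{i,t}+\xi_{i,t-1}$ for $i\ge2$. Then $\Delta=3K_{111}^2/4>0$, and
$\Gamma(k)=0$ for $k\ge1$ by (ii).

For Remark~\ref{rem:cubes}, we have
$\E(\varepsilon_t\varepsilon_{t-k}^3)=\kappa_4c_k'$ with
$c_k'=\sum_ja_j^3a_{j+k}$. As in \eqref{pair}, and by Lemma~\ref{lem:scalar},
\[
\sum_{k\ge1}a_kc_k'=a^3(1-a^2)-a\sum_{j\ge1}a_j^4\ge
(1-a^2)\,\frac{a(3a^2-1)}{1+a^2}.
\]
The Cauchy--Schwarz inequality gives the bound. For the MA(1) model, summation as
in \eqref{ma} gives $c_k'=a_k\,a(3a^2-1)/(1+a^2)$. \qed

\subsection{Proof of Theorem~\ref{thm:compare}}

Put $\chi^2=\sum_{j\ge1}a_j^4$.

(i) The shifts of $(a_j)$ are orthonormal, and
$c_{-k}=\sum_{j\ge1}a_j^2a_{j-k}$ for $k\ge1$. Hence
$\sum_{k\ge1}c_{-k}^2\le\chi^2$ by Bessel's inequality. By Jensen's inequality,
$p_k^2\le\sum_ja_j^2a_{j+k}^4$, so $\sum_{k\ge1}p_k^2\le\chi^2$. Also
$\chi\le\mu(A):=\sup_{j\ge1}|a_j|$, and $v$ is bounded below. By \eqref{rho}, it
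suffices to make $\mu(A)$ arbitrarily small.

Fix an integer $J\ge1$, and put $\gamma=a^{1/J}$ and
$\varphi(\zeta)=(\gamma+\zeta)/(1+\gamma\zeta)$. Let $f$ be a power series whose
coefficients are summable and bounded by one in modulus. Splitting $f$ at degree
$\tau$ shows that
\[
\mu\{f(\zeta)\varphi(\zeta^\tau)\}\le\max\{\mu(f),1-\gamma^2\}+\sum_{j\ge\tau}|f_j|.
\]
We can therefore choose $\tau_1,\dots,\tau_J$ successively so that
$A(\zeta)=\prod_i\varphi(\zeta^{\tau_i})$ satisfies $\mu(A)\le1-\gamma^2+1/J$. This
is the filter of the moving average $z_t=\prod_i(\gamma+L^{\tau_i})\xi_t$, and
$A(0)=a$. Let $J\to\infty$.

(ii) Since $|\sum_{j\ge1}a_j^3|\le\chi\sqrt{1-a^2}$, inequality \eqref{pair} gives
$(\sum_{k\ge1}c_k^2)^{1/2}\ge a^2\sqrt{1-a^2}-\chi$. Since $p_k\ge a^2a_k^2$, we
also have $(\sum_{k\ge1}p_k^2)^{1/2}\ge a^2\chi$. Eliminating $\chi$ and using
\eqref{rho},
\[
a^2\sqrt{1-a^2}\le\frac{\sqrt{\bar v}}{|\kappa_3|}\,\mathcal Q_{12}^{1/2}
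+\frac{\bar v}{a^2|\kappa_4|}\,\mathcal Q_{22}^{1/2}.
\]
The Cauchy--Schwarz inequality now gives the claim.

(iii) We have $\mathcal Q_{12}=\kappa_3^2\sum_{k\ge1}c_k^2/v$. The MA(1) model
minimizes the numerator, by Theorem~\ref{thm:main}. When $\kappa_4\ge0$, it also
maximizes $v$, since it attains the second bound of Lemma~\ref{lem:scalar}. \qed

\subsection{Proof of Theorem~\ref{thm:tests}}

In a neighbourhood of $\theta^*$, the coefficients of the residual filter and their
gradients are uniformly $O(\varrho^j)$ for some $\varrho<1$. Put
$V_t=\sum_{j\ge0}\varrho^j|z_{t-j}|$. With probability tending to one, the
unstandardized residuals satisfy
\[
|\widehat\varepsilon_t-\Sigma^{1/2}\varepsilon_t|\le
C\{\|\widehat\theta-\theta^*\|V_t+\varrho^tV_0\}\qquad(1\le t\le n).
\]
The process $(V_t,\varepsilon_t)$ is stationary and ergodic, with finite fourth
moments. By H\"older's inequality, the lagged sample moments of order at most four
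of $\widehat\varepsilon_t$ and of $\Sigma^{1/2}\varepsilon_t$ differ by
$O_p(\|\widehat\theta-\theta^*\|+n^{-1})$. The ergodic theorem gives the limit of
$Q_{rs}/n$.

Let $\lambda_1,\dots,\lambda_\nu$ be the moving average roots inside the unit
circle. They are nonzero and closed under conjugation, and
\[
A(\zeta)=\pm\prod_{i=1}^\nu\frac{\zeta-\lambda_i}{1-\lambda_i\zeta}.
\]
Let $\mathsf S$ be the left shift on complex sequences indexed by $j\ge1$, and let
$\mathcal V$ be the kernel of $\prod_i(\mathsf S-\lambda_i)$. This space has
dimension $\nu$ and contains $(a_j)_{j\ge1}$. Every $\lambda_i$ occurs in the
expansion of $a_j$ as an exponential polynomial, because $A$ has a pole at
$1/\lambda_i$.

(i) The sequence $(c_k)_{k\ge1}$ belongs to $\mathcal V$. If
$c_1=\dots=c_\nu=0$, it therefore vanishes identically, which
Theorem~\ref{thm:main} excludes for $a>1/2$. Next, the argument principle gives
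$\sum_jja_j^2=\nu$. By Jensen's inequality,
\[
\sum_{k>m}c_k^2\le\sum_ja_j^2\sum_{k>m}a_{j+k}^2\le\sum_{i>m}a_i^2\le\frac{\nu}{m+1}.
\]
Subtracting this from the bound of Theorem~\ref{thm:main} gives the stated lower
bound. For $z_t=a\xi_t+\xi_{t-\nu}$, equation \eqref{ma} gives $c_k=0$ for
$1\le k<\nu$.

(ii) Let $\mathcal W$ be the span of the termwise products of pairs of elements of
$\mathcal V$. It is invariant under $\mathsf S$, its dimension is at most
$\nu(\nu+1)/2$, and the eigenvalues of $\mathsf S$ on it lie inside the unit
circle. We have
\[
(c_{-k})_{k\ge1}=A(\mathsf S)\,(a_j^2)_{j\ge1}\in\mathcal W .
\]
Suppose that the first $\nu(\nu+1)/2$ terms vanish. By the Cayley--Hamilton theorem
all terms vanish. The denominator of $A(\mathsf S)$ is invertible on $\mathcal W$,
so $(a_j^2)_{j\ge1}\in\mathcal V$.

Let $r_0=\min_i|\lambda_i|$, and let $a_j'$ be the part of the exponential
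polynomial $a_j$ whose bases have modulus $r_0$. This part is not identically zero.
The part of $a_j^2$ whose bases have modulus $r_0^2$ is exactly $(a_j')^2$, so it
is not identically zero either. But elements of $\mathcal V$ involve only bases of
modulus at least $r_0>r_0^2$. This contradicts the linear independence of the
sequences $j^h\lambda^j$.

(iii) By Theorem~\ref{thm:blind}(ii), the stationary sequence
$\varepsilon_t(\varepsilon_{t-k}^2-1)$ has mean zero. Truncating the filter of
$\varepsilon_t$ causes a geometrically small error in $L^6$, so the autocovariances
of this sequence are summable. Its sample mean is thus $O_p(n^{-1/2})$, as is the
sample mean of $\varepsilon_t$. Together with the first paragraph of the proof,
this gives $\widehat r_{12}(k)=O_p(n^{-1/2})$ for each $k$. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Breidt, F. J., Davis, R. A. and Trindade, A. A. (2001). Least absolute
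deviation estimation for all-pass time series models. \emph{Ann. Statist.} 29,
919--946.
\item Chen, B., Choi, J. and Escanciano, J. C. (2017). Testing for fundamental
vector moving average representations. \emph{Quant. Econ.} 8, 149--180.
\item Forni, M., Gambetti, L. and Sala, L. (2019). Structural VARs and
noninvertible macroeconomic models. \emph{J. Appl. Econometrics} 34, 221--246.
\item Gouri\'eroux, C. and Jasiak, J. (2023). Generalized covariance estimator.
\emph{J. Bus. Econom. Statist.} 41, 1315--1327.
\item Hamidi Sahneh, M. (2016). Testing for non-fundamentalness. MPRA Paper 71924.
\item Jasiak, J. and Manafi Neyazi, A. (2023). GCov-based portmanteau test.
arXiv:2312.05373.
\item Lanne, M., Meitz, M. and Saikkonen, P. (2013). Testing for linear and
nonlinear predictability of stock returns. \emph{J. Financ. Econometrics} 11,
682--705.
\item Lawrance, A. J. and Lewis, P. A. W. (1987). Higher-order residual analysis
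for nonlinear time series with autoregressive correlation structures.
\emph{Int. Stat. Rev.} 55, 21--35.
\item Ljung, G. M. and Box, G. E. P. (1978). On a measure of lack of fit in time
series models. \emph{Biometrika} 65, 297--303.
\item Mahdi, E. (2020). New mixed portmanteau tests for time series models.
arXiv:2008.08176.
\item McLeod, A. I. and Li, W. K. (1983). Diagnostic checking ARMA time series
models using squared-residual autocorrelations. \emph{J. Time Ser. Anal.} 4,
269--273.
\item Plagborg-M{\o}ller, M. and Wolf, C. K. (2022). Instrumental variable
identification of dynamic variance decompositions. \emph{J. Polit. Econ.} 130,
2164--2202.
\item Psaradakis, Z. and V\'avra, M. (2019). Portmanteau tests for linearity of
stationary time series. \emph{Econometric Rev.} 38, 248--262.
\item Rosenblatt, M. (2000). \emph{Gaussian and Non-Gaussian Linear Time Series and
Random Fields}. Springer.
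\item Ruscheweyh, S. and Sheil-Small, T. (1973). Hadamard products of schlicht
functions and the P\'olya--Schoenberg conjecture. \emph{Comment. Math. Helv.} 48,
119--135.
\item Ruscheweyh, S. and Stankiewicz, J. (1985). Subordination under convex
univalent functions. \emph{Bull. Polish Acad. Sci. Math.} 33, 499--502.
\item Sz.-Nagy, B. and Foia\c{s}, C. (1970). \emph{Harmonic Analysis of Operators on
Hilbert Space}. North-Holland.
\item Wong, H. and Ling, S. (2005). Mixed portmanteau tests for time-series models.
\emph{J. Time Ser. Anal.} 26, 569--579.
\end{list}

\end{document}
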